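\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{abstract}
We consider the likelihood equation of linear regression with $n$ observations, $d$ independent standard Gaussian covariates, a bounded coefficient vector and Pearson Type VII (Student) errors of known scale, when $d/n\to\alpha\in(0,1)$.
For every shape parameter $m$ above an absolute constant, we find the exact ratio $\alpha_m$ at which the root ceases to be stably unique.
If $\alpha<\alpha_m$, then with probability tending to one there is exactly one root in $\R^d$, and this persists under all perturbations of the data of Euclidean norm less than a constant times $\sqrt n$.
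If $\alpha\ge\alpha_m$, a perturbation of norm $o_P(\sqrt n)$ produces multiple roots.
The ratio $\alpha_m$ is the de Almeida--Thouless point of two scalar equations, and $\alpha_m=8/9-4/(243m)+o(1/m)$.
For $\alpha>8/9$, the unperturbed likelihood has several local maxima with probability bounded away from zero.
\end{abstract}

\title[Stable uniqueness of the root in Pearson Type VII regression]{The exact threshold for stable uniqueness of the likelihood root in Pearson Type VII regression with large shape parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Pearson Type VII distribution, likelihood equation, multiple roots, high-dimensional regression, topological trivialization}
\subjclass[2020]{Primary 62F12; Secondary 62J05}
\maketitle

\section{Introduction}\label{sec:intro}

Regression with Pearson Type VII errors, that is, with Student $t$ errors, is a standard way to protect a likelihood analysis against outliers; see Lange, Little and Taylor \cite{LLT}.
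The log-likelihood is not concave, so a root of the likelihood equation need not be the maximum likelihood estimator.
For the Cauchy location model, Reeds \cite{Reeds} proved that the number of false local maxima is asymptotically Poisson with mean $1/\pi$.
Okamura \cite{Okamura} developed the large-sample theory of the global maximizer in every Pearson Type VII location model, and raised the question of the number of roots for the other shape parameters.

In regression, multiple roots can also be caused by the number $d$ of covariates.
For a class of non-convex losses, Mei, Bai and Montanari \cite{MBM} proved uniqueness of the local minimizer in a fixed ball when $n\ge Cd\log d$.
When $d$ is proportional to $n$, roots have been counted by the Kac--Rice formula \cite{MBB,AMS,MBoB,MS}.
In particular, Montanari and Saeed \cite{MS} showed that, if $n/d$ exceeds a sufficiently large constant, all well-behaved local minimizers in a ball have the same asymptotic properties.
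Their simulations for Tukey's loss show a sharp transition beyond the range of their theorem, and they conjecture its location.
A central role there is played by the replicon, or de Almeida--Thouless, stability condition \cite{AT}.
Under conditions of this kind, Vilucchio, Dandi, Gerbelot and Krzakala \cite{VDGK} determined the asymptotics of the \emph{global} minimizer; see also \cite{LAP}.
Exact thresholds for the expected number of critical points are known for Gaussian random landscapes \cite{Fyodorov,BBM,HS}, but a log-likelihood is not a Gaussian field.

We show here that, for Pearson Type VII regression with a large fixed shape parameter, the stability condition is necessary and sufficient for the root to be stably unique.
The statement concerns all roots, including saddle points, in the whole parameter space.
We know of no published result that reaches this boundary for a non-convex regression loss.

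The model is as follows.
Let $m>1/2$ and let $\eps_1,\dots,\eps_n$ be i.i.d.\ with density $f(x)=c_m(1+x^2)^{-m}$.
Let $X$ be an independent $n\times d$ matrix with i.i.d.\ $N(0,1)$ entries and rows $x_1,\dots,x_n$.
We observe $X$ and $y=X\theta+\eps$, where $|\theta|$ is bounded in $n$ and
\[ d/n\to\alpha\in(0,1),\qquad n\to\infty. \]
Let $\rho(r)\coloneqq\frac12\log(1+r^2)$ and $\psi(r)\coloneqq\rho'(r)=r/(1+r^2)$.
The maximum likelihood estimator $\hat\theta_n$ is a measurable minimizer of $L(t)\coloneqq\sum_i\rho(y_i-\ip{x_i}{t})$, and the likelihood equation is
\begin{equation}\label{eq:lik}
\sum_{i=1}^n\psi(y_i-\ip{x_i}{t})\,x_i=0,\qquad t\in\R^d .
\end{equation}
Let $\Delta_n$ be the Euclidean distance in $\R^{n\times d}\times\R^n$ from $(X,y)$ to the set of data for which \eqref{eq:lik} has more than one root.
If $\Delta_n>0$, then $\hat\theta_n$ is the only root.
We compare $\Delta_n$ with $\sqrt n$, which is the order of the norm of a single row of $X$.

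The function $\psi'$ takes values in $[-1/8,1]$, and $\psi'(\pm\sqrt3)=-1/8$.
Hence $r\mapsto r+s\psi(r)$ has a smooth inverse $p_s$ for $0<s<8$.
Let $W\coloneqq\eps_1+RZ$, where $Z$ is an independent $N(0,1)$ variable, and consider the system
\begin{equation}\label{eq:sys}
E[1-p_s'(W)]=\alpha,\qquad E[(W-p_s(W))^2]=\alpha R^2
\end{equation}
in the unknowns $R>0$ and $s\in(0,8)$.
For convex losses it is due to El Karoui et al.\ \cite{EBBLY} and Donoho and Montanari \cite{DM}.
A solution is called \emph{stable} if it satisfies the replicon condition
\begin{equation}\label{eq:stab}
E[(1-p_s'(W))^2]<\alpha .
\end{equation}

In all the statements, $m_0$ is a sufficiently large absolute constant.
The first theorem defines the critical ratio.

\begin{Thm}[Critical ratio]\label{thm:ratio}
Let $m\ge m_0$.
For each $\alpha\in(0,1)$, the system \eqref{eq:sys} has at most one solution.
There is $\alpha_m\in(0,8/9)$ such that a stable solution exists if and only if $\alpha<\alpha_m$.
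At $\alpha=\alpha_m$ there is a solution with equality in \eqref{eq:stab}.
Moreover,
\[ \alpha_m=\frac89-\frac{4}{243\,m}+o\left(\frac1m\right),\qquad m\to\infty. \]
\end{Thm}

The main result is that the root is unique all the way up to $\alpha_m$.

\begin{Thm}[Uniqueness of the root]\label{thm:unique}
Let $m\ge m_0$ and $\alpha<\alpha_m$.
There is $\delta>0$ such that
\[ \lim_{n\to\infty}P(\Delta_n\ge\delta\sqrt n)=1 . \]
In particular, with probability tending to one, \eqref{eq:lik} has exactly one root in $\R^d$.
\end{Thm}

The proof uses a Kac--Rice integral for approximate roots, an idea that we take from Huang and Sellke \cite{HS}.
The two main ingredients are a bound on the Hessian determinant which is valid at saddle points (Lemma \ref{lem:det}), and an inequality which shows that \eqref{eq:stab} suffices to control this bound (Lemma \ref{lem:key}).

The range of $\alpha$ cannot be enlarged.

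\begin{Thm}[Sharpness]\label{thm:sharp}
Let $m\ge m_0$ and $\alpha\ge\alpha_m$.
Then $\Delta_n/\sqrt n\to0$ in probability.
\end{Thm}

For this we adapt the leave-one-out method of \cite{EBBLY,EK}.
The same argument describes the unique root, in agreement with the formulas for global minimizers in \cite{VDGK}.

\begin{Thm}[Asymptotic normality]\label{thm:normal}
Let $m\ge m_0$ and $\alpha<\alpha_m$, and let $(R,s)$ solve \eqref{eq:sys}.
Then $|\hat\theta_n-\theta|\to R$ in probability.
For deterministic unit vectors $u_n\in\R^d$, $\sqrt n\ip{u_n}{\hat\theta_n-\theta}$ converges in distribution to $N(0,R^2/\alpha)$.
\end{Thm}

Slightly above $\alpha_m$, multiple roots occur without any perturbation.

\begin{Thm}[Multiple local maxima]\label{thm:multi}
Let $m>1/2$ and $\alpha>8/9$.
The probability that the likelihood has at least two local maxima is bounded away from zero for large $n$.
Furthermore, $P(\Delta_n\le K)\to1$ for some constant $K$.
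\end{Thm}

These results have two limitations.
We do not compute $m_0$, and the first four theorems do not cover the Cauchy case.
Also, for $\alpha_m\le\alpha\le8/9$ we obtain multiple roots only after a perturbation of size $o_P(\sqrt n)$.
Whether the unperturbed equation has them is left open.

The map $(X,y)\mapsto(X,y-X\theta)$ translates the roots and is bi-Lipschitz uniformly in $n$, so we take $\theta=0$ in the proofs.
We write $\beta\coloneqq1-\alpha$, $r(t)\coloneqq\eps-Xt$ and $D(r)\coloneqq\operatorname{diag}(\psi'(r_i))$, and we apply $\psi$ to vectors coordinatewise.
Thus
\[ \nabla L(t)=-X^{\top}\psi(r(t)),\qquad H(t)\coloneqq\nabla^2L(t)=X^{\top}D(r(t))X . \]
For a set $S$ of indices, $z_S$ is the restriction of $z$ to $S$, extended by zero.
For $m>3/2$, let $\sigma^2\coloneqq E[\eps_1^2]=1/(2m-3)$.
The constants $C,c$ are absolute, while $C',c'$ may depend on $m$ and $\alpha$.
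The symbol $o_m(1)$ denotes a quantity which tends to $0$ as $m\to\infty$, uniformly in the other parameters.
In Sections \ref{sec:ratio}--\ref{sec:sharp} we assume $m\ge m_0$, and we enlarge $m_0$ finitely many times.

\section{Proof of Theorem \ref{thm:ratio}}\label{sec:ratio}

The plan is as follows.
After rescaling by $\sigma$, the system \eqref{eq:sys} is $C^1$-close to that of least squares, so its solutions form one curve (Lemma \ref{lem:curve}).
Along this curve the left side of \eqref{eq:stab} diverges as $s\to8$, and we show that it crosses the right side exactly once.

In this section $\eps=\eps_1$, and
\begin{equation}\label{eq:scalar}
r\coloneqq p_s(W),\qquad a\coloneqq p_s'(W)=\frac1{1+s\psi'(r)},\qquad v\coloneqq\eps-r=s\psi(r)-RZ .
\end{equation}
Gaussian integration by parts gives $sE[Z\psi(r)]=RE[1-a]$.
Given the first equation of \eqref{eq:sys}, the second is therefore equivalent to $E[v\psi(r)]=0$.
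Hence a solution satisfies
\begin{equation}\label{eq:mom}
E[a]=\beta,\quad s^2E[\psi(r)^2]=\alpha R^2,\quad E[v\psi(r)]=0,\quad E[v^2]=\beta R^2 ,
\end{equation}
and it is stable if and only if $E[a(1-a)]>0$.
Since $\psi'\le1$, it also satisfies $\alpha\le s/(1+s)<8/9$.

\begin{Lem}\label{lem:apriori}
There is an absolute constant $C_0\ge9$ such that every solution satisfies $R^2\le C_0\sigma^2$.
\end{Lem}

\begin{proof}
By \eqref{eq:mom}, $E[r\psi(r)]=E[\eps\psi(r)]$.
Since $\psi(r)^2\le r\psi(r)$, the Cauchy--Schwarz inequality gives $E[r\psi(r)]\le\sigma^2$.
On $\{\eps\ge0,\,Z\ge1\}$ we have $r\ge W/9\ge R/9$.
Hence $cR^2/(81+R^2)\le\sigma^2$.
\end{proof}

\begin{Lem}[the curve of solutions]\label{lem:curve}
There are $C^1$ functions $q(s)$ and $A(s)$ on $[0,8]$, with $A(0)=0$, such that $(R,s)$ solves \eqref{eq:sys} if and only if $R^2=\sigma^2q(s)$ and $\alpha=A(s)$.
As $m\to\infty$, $q(s)\to s$ and $A(s)\to s/(1+s)$ in $C^1[0,8]$.
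\end{Lem}

\begin{proof}
Let $\psi_\sigma(x)\coloneqq\psi(\sigma x)/\sigma$.
Let $w_q$ be the density of $\eps/\sigma+\sqrt qZ$ for $0\le q\le C_0$.
For $j=0,1,2$, the derivative $w_0^{(j)}$ converges uniformly to that of the standard normal density.
Also $|w_0^{(j)}(x)|\le C(1+x^2)w_0(x)$ and $w_0(x)\le C(1+|x|)^{-14}$.
The Cauchy--Schwarz inequality in the convolution gives
\begin{equation}\label{eq:w}
|w_q^{(j)}(x)|+\frac{w_q^{(j)}(x)^2}{w_q(x)}\le C(1+|x|)^{-10},\qquad j=0,1,2 .
\end{equation}
Note that $\partial_qw_q=w_q''/2$ and $|x+s\psi_\sigma(x)|\ge|x|\ge|\psi_\sigma(x)|$.

Abbreviate $w=w_q(x+s\psi_\sigma(x))$.
If $R^2=\sigma^2q$, then $r/\sigma$ has density $(1+s\psi_\sigma')w$.
So \eqref{eq:sys} is equivalent to
\[ \alpha=s\int\psi_\sigma'\,w\,dx,\qquad
\Phi(s,q)\coloneqq\int\left(q\psi_\sigma'-s\psi_\sigma^2(1+s\psi_\sigma')\right)w\,dx=0 . \]
By \eqref{eq:w} and dominated convergence, $s\int\psi_\sigma'w\,dx\to s/(1+s)$ and $\Phi\to(q-s)/(1+s)^2$ in $C^1([0,8]\times[0,C_0])$.
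Hence $\partial_q\Phi\ge c$ and $\Phi(s,C_0)>0$ for large $m$.
Moreover $\Phi(0,0)=0$, and $\Phi(s,0)<0$ for $s>0$.
The implicit function theorem and Lemma \ref{lem:apriori} give the assertion.
\end{proof}

The function $A$ is strictly increasing, so \eqref{eq:sys} has at most one solution.
Along the curve,
\[ \frac{E[a(1-a)]}{s}=\int\frac{\psi_\sigma'}{1+s\psi_\sigma'}\,w\,dx=\Gamma_0(s)-\Gamma_1(s), \]
where $\Gamma_0$ is the integral over $|x|\le1/\sigma$, on which $\psi_\sigma'\ge0$, and
\[ \Gamma_j(s)\coloneqq\int_{|x|>1/\sigma}\left(\frac{|\psi_\sigma'|}{1+s\psi_\sigma'}\right)^jw\,dx,\qquad j=1,2 . \]
As in the lemma, $\Gamma_0\to(1+s)^{-2}$ in $C^1[0,8]$.
By \eqref{eq:w}, $\int_{|x|>1/\sigma}w\,dx\le C\sigma^9$, and so
\begin{equation}\label{eq:Gamma}
\Gamma_1(s)\le\frac{C\sigma^9}{8-s},\qquad\Gamma_1(s)^2\le C\sigma^9\,\Gamma_2(s).
\end{equation}
Let $\dot w$ be the derivative of $w$ in $s$ along the curve.
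By \eqref{eq:w}, $\int\dot w^2/w\,dx\le C$.
Differentiating under the integral and using the Cauchy--Schwarz inequality, we obtain $\Gamma_1'\ge\Gamma_2-C\sqrt{\Gamma_2}$.

At a zero of $\Gamma_0-\Gamma_1$ we have $\Gamma_1\ge1/100$.
Then $\Gamma_2\ge c\sigma^{-9}$, and therefore $(\Gamma_0-\Gamma_1)'<0$.
The function $\Gamma_0-\Gamma_1$ is positive at $s=0$.
By Fatou's lemma it tends to $-\infty$ as $s\to8$, because $w>0$ and $1+8\psi'$ has a double zero at $\sqrt3$.
Hence it has exactly one zero $s_m$, and we let $\alpha_m\coloneqq A(s_m)$.

By \eqref{eq:Gamma}, $8-s_m\le C\sigma^9$.
We have $0\le1-\psi'(r)\le3r^2$, and $1-\psi'(r)\sim3r^2$ as $r\to0$.
Thus, at $s=s_m$,
\[ \frac{s}{1+s}-\alpha_m=\frac{s}{1+s}\int(1-\psi_\sigma')\,w\,dx=\left(\frac89\cdot\frac3{81}+o_m(1)\right)\sigma^2 . \]
Since $\sigma^2\sim1/(2m)$, Theorem \ref{thm:ratio} follows.

\section{Proof of Theorem \ref{thm:unique}}\label{sec:unique}

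Suppose that the design has full rank and that the Hessian is positive definite at every root.
Then $L$ is coercive and its roots are isolated.
Their basins under the gradient flow are disjoint open sets which cover $\R^d$, so there is only one root.
It therefore suffices to exclude roots at which the Hessian is not positive definite, for all data near $(X,\eps)$.

We do this in three stages.
Lemma \ref{lem:loc} confines all roots to a neighborhood of the least squares fit, which settles the case $\alpha\le0.8$.
Lemmas \ref{lem:det}--\ref{lem:planted} provide the estimates needed up to $\alpha_m$.
Finally we introduce an integral $I$ which is not very small when a bad root exists (Lemma \ref{lem:lower}), and whose mean is exponentially small (Lemma \ref{lem:upper}).

Let $\Pi$ be the orthogonal projection onto the column space of $X$, and let $\Pi^\perp$ be the complementary projection.

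\begin{Lem}\label{lem:event}
Let $\alpha\le0.9$, and let $\mathcal A_n$ be the event that the following hold.
\begin{enumerate}
\item[(a)] $\sqrt n/30\le|Xu|\le2\sqrt n$ for every unit vector $u$.
\item[(b)] $|\Pi z_S|^2\le(\alpha+0.01)|z_S|^2$ for all $z$ and all $S$ with $|S|\le5\sigma n$.
\item[(c)] $|\Pi\eps|^2$ and $|\Pi^\perp\eps|^2$ are within $\sigma^3n$ of $\alpha\sigma^2n$ and $\beta\sigma^2n$, respectively.
\item[(d)] $|(\Pi^\perp\eps)_S|\le C\sigma^{5/4}\sqrt n$ whenever $|S|\le5\sigma n$.
\end{enumerate}
Then $P(\mathcal A_n)\to1$.
\end{Lem}

\begin{proof}
The extreme singular values of $X/\sqrt n$ tend to $1\pm\sqrt\alpha$, which gives (a).
For a fixed unit vector $z$ and large $n$, concentration on the sphere gives $P(|\Pi z|>\sqrt\alpha+10^{-3})\le2e^{-cn}$.
A union bound over the sets $S$ and over $10^{-3}$-nets costs a factor $\exp(C\sigma\log(1/\sigma)n)$, and (b) follows.

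Given $\eps$, we can write $\Pi^\perp\eps=b\eps+\sqrt{b(1-b)}\,|\eps|\,u$, where $b\to\beta$ in probability and $u$ is uniform on the unit sphere of $\eps^\perp$.
The law of large numbers gives (c), and also $\|\Pi^\perp\eps\|_4\le C\sigma n^{1/4}$ with probability tending to one.
H\"older's inequality gives (d).
\end{proof}

\begin{Lem}[confinement of roots]\label{lem:loc}
Let $\alpha\le0.9$ and assume that $\mathcal A_n$ occurs.
Let $(X',\eps')$ be within distance $\sigma^2\sqrt n$ of $(X,\eps)$.
Let $t$ be a root for $(X',\eps')$, let $r=\eps'-X't$, and let $S=\{i:|r_i|>\sqrt\sigma\}$.
Then $|S|\le4\sigma n$, $|t|\le31\sigma$, and
\[ |r-\Pi^\perp\eps|+|\psi(r)-\Pi^\perp\eps|+|X't-\Pi\eps|\le C\sigma^{5/4}\sqrt n . \]
\end{Lem}

\begin{proof}
Write $\psi=\psi(r)$.
Since $\ip{\psi}{X't}=0$, we have $|\psi|^2\le\ip{\psi}{r}=\ip{\psi}{\eps'}$.
Hence $\ip{\psi}{r}\le|\eps'|^2\le2\sigma^2n$.
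Each $i\in S$ contributes at least $\sigma/2$ to $\ip{\psi}{r}$, so $|S|\le4\sigma n$.

Let $\Pi_1$ be the projection associated with $X'$.
By (a), $\|\Pi_1-\Pi\|\le C\sigma^2$.
Let $e\coloneqq r-\psi$, so that $e_i=r_i^2\psi_i$ and $|e_{S^c}|\le\sigma|\psi|\le C\sigma^2\sqrt n$.
From $\Pi_1\psi=0$ and $\Pi_1^\perp r=\Pi_1^\perp\eps'$ we obtain
\begin{equation}\label{eq:proj}
\psi+\Pi_1^\perp e=\Pi_1^\perp\eps' .
\end{equation}
Take the inner product with $e_S$.
We have $\ip{\psi}{e_S}\ge0$, and $|\Pi_1^\perp e_S|^2\ge0.08|e_S|^2$ by (b).
Therefore $0.08|e_S|\le|(\Pi^\perp\eps)_S|+C\sigma^2\sqrt n$.
By (d), $|e|\le C\sigma^{5/4}\sqrt n$.
The remaining assertions follow from \eqref{eq:proj}, (a) and (c).
\end{proof}

In the setting of this lemma, every $z$ in the column space of $X'$ satisfies $|z_S|^2=\ip{\Pi_1z_S}{z}$.
By (b),
\begin{equation}\label{eq:spread}
|z_S|^2\le(\alpha+0.02)|z|^2\qquad\text{whenever }|S|\le5\sigma n .
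\end{equation}
If $\alpha\le0.8$ and $z\ne0$, then
\[ z^{\top}D(r)z\ge(1-3\sigma)|z|^2-\tfrac98|z_S|^2>0 . \]
This proves Theorem \ref{thm:unique} for $\alpha\le0.8$.

For the rest of this section, let $0.8<\alpha<\alpha_m$ and let $(R,s)$ be the stable solution.
Then $4<s<8$, and by Lemma \ref{lem:curve},
\begin{equation}\label{eq:near}
R^2/\sigma^2=s+o_m(1),\qquad s=\alpha/\beta+o_m(1).
\end{equation}
For $r\in\R$, let
\[ b(r)\coloneqq\frac{s\psi'(r)}{(1+s\psi'(r))^2}\le\frac14 . \]
For the variable $r$ in \eqref{eq:scalar} we have $b(r)=a(1-a)$, so stability says that $E[b(r)]>0$.

\begin{Lem}[determinant bound]\label{lem:det}
Let $r\in\R^n$, let $Y$ be an $n\times p$ standard Gaussian matrix with $p\le n$, and let
\[ B(r)\coloneqq\prod_{i=1}^n(1+s\psi'(r_i))\cdot\max_{0\le\lambda\le4}\prod_{i=1}^n\sqrt{1-\lambda b(r_i)} . \]
Then, for every $z\in\mathbb C$,
\[ E\left[|\det(Y^{\top}D(r)Y+zI_p)|^2\right]^{1/2}\le(p+1)!\,s^{-p}e^{s|z|}B(r). \]
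\end{Lem}

\begin{proof}
Write $D_i=\psi'(r_i)$ and $D_S=\prod_{i\in S}D_i$.
The substitution $\lambda=2(1-u)$ shows that
\[ B(r)^2=\max_{|u|\le1}\prod_i(1+2usD_i+s^2D_i^2). \]

First let $Y$ have $k$ columns and let $z=0$.
By the Cauchy--Binet formula, the determinant is $\sum_{|S|=k}D_S(\det Y_S)^2$, where $Y_S$ consists of the rows in $S$.
Let $|S|=|S'|=k$ and $j=|S\setminus S'|$.
Gram--Schmidt orthogonalization, starting with the common rows, gives
\begin{align*}
E[(\det Y_S)^2(\det Y_{S'})^2]&=(j!)^2\prod_{l=j+1}^kl(l+2)\\
&=(k!)^2(k+1)(k+2)\int_0^1x^j(1-x)\,dx .
\end{align*}
Let
\[ Q_k(x)\coloneqq\sum_{|S|=|S'|=k}D_SD_{S'}\,x^{|S\triangle S'|/2},\qquad0\le x\le1 . \]
The kernel $x^{|S\triangle S'|/2}$ is a tensor power of a positive semidefinite $2\times2$ matrix, so $Q_k(x)\ge0$ for every $k$.
Moreover,
\[ \sum_{k=0}^ns^{2k}Q_k(x)=\frac1{2\pi}\int_0^{2\pi}\prod_i\left(1+2\sqrt x\cos\phi\,sD_i+s^2D_i^2\right)d\phi\le B(r)^2 . \]
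Thus $Q_k(x)\le s^{-2k}B(r)^2$, and the $L^2$ norm of the determinant is at most $(k+1)!\,s^{-k}B(r)$.

In general, expand the determinant in principal minors.
By Minkowski's inequality its $L^2$ norm is at most
\[ \sum_{k=0}^p\binom pk|z|^{p-k}(k+1)!\,s^{-k}B(r)\le(p+1)!\,s^{-p}e^{s|z|}B(r).\qedhere \]
\end{proof}

The first product in $B(r)$ will serve as the Jacobian of the map $r\mapsto r+s\psi(r)$.
The next lemma controls the second product.
For $\eps,r\in\R$, $\xi\in\R^2$ and $0\le\lambda\le4$, let
\begin{gather*}
T(\eps,r)\coloneqq\left(\frac{s^2\psi(r)^2}{\alpha R^2}-1,\ \frac{(\eps-r)^2}{\beta R^2}-1\right),\\
M_{\xi,\lambda}(\eps,r)\coloneqq\exp\left(\ip{\xi}{T(\eps,r)}-\tfrac{10}9|\xi|^2\right)\sqrt{1-\lambda b(r)} .
\end{gather*}

\begin{Lem}[key inequality]\label{lem:key}
Let $(\eps,r)$, $a$ and $v$ be as in \eqref{eq:scalar}.
There is an absolute constant $c_0>0$ such that $E[e^{8c_0|T|}]\le C$ and
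\[ E[M_{\xi,\lambda}]\le\exp\left(-\frac{|\xi|^2}{20}-\frac\lambda2E[b(r)]\right),\qquad|\xi|\le c_0,\ \ 0\le\lambda\le4 . \]
In addition, $E[(1-a)v^2]>0$.
\end{Lem}

\begin{proof}
Since $|\psi(r)|\le\min\{|\eps|,1\}+R|Z|$ and $v=s\psi(r)-RZ$, we have
\[ |T|\le C(1+Z^2+m\min\{\eps^2,1\}). \]
Also $E[\exp(m\min\{\eps^2,1\}/4)]\le E[(1+\eps^2)^{m/2}]=c_m/c_{m/2}\le C$.
This gives the exponential moment.

As $m\to\infty$, $\eps/\sigma$ is asymptotically standard normal, and
\[ \frac{\psi(r)}{\sigma}-\frac{\eps/\sigma+\sqrt sZ}{1+s}\to0 \]
in probability, uniformly in $s$.
Hence every limit law of the pair $(s\psi(r)/(\sqrt\alpha R),\,v/(\sqrt\beta R))$ is centered Gaussian.
By \eqref{eq:mom} and uniform integrability it is $N(0,I_2)$.
Thus $E[T]=0$ and $\operatorname{Cov}(T)=2I_2+o_m(1)$.
Let $\Lambda(\xi)\coloneqq\log E[e^{\ip{\xi}{T}}]$ and $G\coloneqq e^{\ip{\xi}{T}-\Lambda(\xi)}$.
If $c_0$ is small, then
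\begin{equation}\label{eq:tilt}
\Lambda(\xi)\le1.01|\xi|^2,\qquad\|G-1\|_4\le C|\xi|,\qquad|\xi|\le c_0 .
\end{equation}

Let $F\coloneqq\sqrt{1-\lambda b(r)}-1$.
Since $(1+F)^2=1-\lambda b(r)$,
\begin{equation}\label{eq:F}
E[F]=-\frac\lambda2E[b(r)]-\frac12\|F\|_2^2 .
\end{equation}
Let $F_0$ be the value of $F$ at $r=0$.
Note that $b(0)\in[8/81,4/25]$ and $F=-\lambda b/(1+\sqrt{1-\lambda b})$.
So $|F-F_0|\le o_m(1)|F_0|$ on $\{|r|\le\sqrt\sigma\}$, and the complement of this event has probability at most $C\sigma$.
In particular $|F_0|\le2\|F\|_2$.
Using $E[G]=1$, and applying H\"older's inequality on the complement, we obtain
\begin{align*}
E[(G-1)F]&=E[(G-1)(F-F_0)]\\
&\le o_m(1)|F_0|\,\|G-1\|_1+(C\sigma)^{1/4}\|G-1\|_4\|F-F_0\|_2\\
&\le o_m(1)|\xi|\,\|F\|_2\le\tfrac12\|F\|_2^2+o_m(1)|\xi|^2 .
\end{align*}
Adding \eqref{eq:F} gives $E[GF]\le-\frac\lambda2E[b(r)]+o_m(1)|\xi|^2$.
Since
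\[ E[M_{\xi,\lambda}]=e^{\Lambda(\xi)-10|\xi|^2/9}(1+E[GF]), \]
the main assertion follows from \eqref{eq:tilt}.

Finally, stability gives $E[a^2]<E[a]=\beta<0.2$, and $E[v^4]=(3+o_m(1))E[v^2]^2$.
Hence $E[av^2]\le(\sqrt{0.6}+o_m(1))E[v^2]<E[v^2]$.
\end{proof}

The error terms in this proof do not depend on the margin $E[b(r)]$.
For this reason a single $m_0$ works for all $\alpha<\alpha_m$.
Decreasing $c_0$, we also assume that $c_0<1/2$ and
\begin{equation}\label{eq:c0}
\tfrac49(x-\log(1+x))\le\tfrac9{40}x^2,\qquad|x|\le c_0 .
\end{equation}

We say that an $n\times d$ matrix $V$ is \emph{$\eta$-degenerate at $r\in\R^n$} if there is $r'$ with $|r'-r|\le\eta\sqrt n$ such that $V^{\top}D(r')V$ has an eigenvalue at most $\eta n$.
For $\eps,r\in\R^n$ with $r\ne0$, write
\[ v=\eps-r,\qquad\psi=\psi(r),\qquad N_\psi\coloneqq I_n-\psi\psi^{\top}/|\psi|^2 . \]
Let $\pi_\ell(\eps,r)$ be the probability that $N_\psi[v/\ell,\,Y]$ is $\eta$-degenerate at $r$, where $Y$ is an $n\times(d-1)$ standard Gaussian matrix.
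Let $E^*$ denote expectation when the pairs $(\eps_i,r_i)$ are independent copies of the pair in \eqref{eq:scalar}.

\begin{Lem}\label{lem:planted}
There are $\eta,\gamma_1>0$, depending on $m$ and $\alpha$, such that $E^*[\pi_\ell]\le e^{-\gamma_1n}$ for all large $n$ and all $\ell\in[\sigma/4,40\sigma]$.
\end{Lem}

\begin{proof}
We use the following form of Gordon's comparison theorem \cite{Gordon,TOH}.
If $\Gamma$ is a standard Gaussian matrix, $g$ and $h$ are independent standard Gaussian vectors in its target and its domain, and $\mathcal K$ is closed, then
\begin{equation}\label{eq:Gordon}
P\left(\exists(w,x)\in\mathcal K:\Gamma w=x\right)\le2P\left(\exists(w,x)\in\mathcal K:\bigl|x-|w|g\bigr|\le|w||h|\right).
\end{equation}
For compact $\mathcal K$ this is the Gaussian min--max theorem applied to $\min_{\mathcal K}\max_{|u|\le1}\ip{u}{\Gamma w-x}$, and the general case follows by exhaustion.

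The function $s'\mapsto E^*[s'\psi'(r_1)/(1+s'\psi'(r_1))]$ equals $\alpha$ at $s'=s$, and its derivative there is $E^*[b(r_1)]/s>0$.
By this and the last assertion of Lemma \ref{lem:key}, we can fix $s'\in(s,8)$ such that $k\coloneqq s'\psi'/(1+s'\psi')$ satisfies
\begin{equation}\label{eq:k}
E^*[k(r_1)]>\alpha,\qquad E^*[k(r_1)v_1^2]>0 .
\end{equation}
The function $k$ is bounded and Lipschitz.
Minimizing over $z$, we find that
\begin{equation}\label{eq:quad}
s'\psi'(r)z^2+(z-x)^2\ge k(r)x^2,\qquad r,x,z\in\R .
\end{equation}

Degeneracy means that there are a unit vector $(w_0,w)$ and a point $r'$ with $|r'-r|\le\eta\sqrt n$ such that $z=N_\psi(w_0v/\ell+Yw)$ satisfies $z^{\top}D(r')z\le\eta n$.
Condition on $(\eps,r)$ and apply \eqref{eq:Gordon} to $N_\psi Y$, viewed as a map into $\psi^\perp$.
Then use \eqref{eq:quad}.
It follows that $E^*[\pi_\ell]$ is at most twice the probability that, for some such $w_0,w,r'$,
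\begin{equation}\label{eq:aux}
\sum_ik(r_i')(N_\psi x)_i^2\le8\eta n+|w|^2|h|^2,\qquad x\coloneqq w_0v/\ell+|w|g ,
\end{equation}
where $g\in\R^n$ and $h\in\R^{d-1}$ are standard Gaussian.

Let $\gamma\in(0,1)$.
Choose $K$ such that $U_i\coloneqq v_i^2+g_i^2$ satisfies $E^*[U_1\mathbf 1_{\{U_1>K\}}]\le\gamma$.
Consider the variables
\[ h_i^2,\ \ \psi_i^2,\ \ v_i\psi_i,\ \ g_i\psi_i,\ \ k(r_i)v_i^2,\ \ k(r_i)v_ig_i,\ \ k(r_i)g_i^2,\ \ U_i,\ \ U_i\mathbf 1_{\{U_i>K\}} . \]
They have exponential moments.
Outside an event of exponentially small probability, all their averages are within $\gamma$ of their means.
In that case, for small $\gamma$, \eqref{eq:mom} gives $|N_\psi x-x|\le C'\gamma\sqrt n$.
Also $\sum_i|k(r_i')-k(r_i)|x_i^2\le C'(K\eta+\gamma)n$.
So \eqref{eq:aux} implies
\[ \frac{w_0^2}{\ell^2}E^*[k(r_1)v_1^2]+|w|^2\left(E^*[k(r_1)]-\alpha\right)\le C'(\gamma+(K+1)\eta)+o(1). \]
This contradicts \eqref{eq:k} if we choose first $\gamma$ and then $\eta$ small.
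\end{proof}

We now define the integral.
Let $\tau>0$ be small, depending on $m$ and $\alpha$.
Let $\varphi$ be the density of $N(0,\tau^6nI_d)$, and let
\[ J(t)\coloneqq|\det(H(t)+\mathrm i\tau nI_d)|,\qquad\overline T(\eps,r)\coloneqq\frac1n\sum_iT(\eps_i,r_i). \]
Let $\mathcal T$ be empty if $\|X\|>2\sqrt n$.
Otherwise let $\mathcal T$ be the set of $t$ such that $X$ is $\tau$-degenerate at $r(t)$ and
\[ \sigma/4\le|t|\le40\sigma,\qquad|\overline T(\eps,r(t))|\le c_0,\qquad|\nabla L(t)|\le3\tau^3n . \]
Let
\[ I\coloneqq\int_{\mathcal T}\varphi(\nabla L(t))\,J(t)\,dt . \]
The constants $C$ and $C'$ below do not depend on $\tau$.

\begin{Lem}\label{lem:lower}
For small $\tau$ and large $n$, $I\ge\frac12e^{-C\tau n}$ on $\mathcal A_n\cap\{\Delta_n<\tau^4\sqrt n\}$.
\end{Lem}

\begin{proof}
Some data $(X',\eps')$ within distance $\tau^4\sqrt n$ have a root $t_0$ at which the Hessian is not positive definite.
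Let $r'=\eps'-X't_0$.
Lemma \ref{lem:loc} gives $\sigma/3\le|t_0|\le31\sigma$.
Hence
\[ |r'-r(t_0)|\le C\tau^4\sqrt n,\qquad|\nabla L(t_0)|\le C\tau^4n, \]
and $X^{\top}D(r')X$ has an eigenvalue at most $C\tau^4n$.
By Lemma \ref{lem:loc}, (c) and \eqref{eq:near}, $|\overline T(\eps,r(t_0))|\le c_0/2$ for $m\ge m_0$.

Let $H_0=H(t_0)$, and let $h$ be a centered Gaussian vector with covariance $\tau^6n(H_0^2+\tau^2n^2I_d)^{-1}$.
Its density is at most $J(t_0)\varphi(H_0h)$, and its covariance is at most $(\tau^4/n)I_d$.
With probability at least $1/2$,
\[ |h|\le2\tau^2,\qquad|H_0h|\le2\tau^3n,\qquad\sum_i\ip{x_i}{h}^4\le C\tau^8n . \]
For such $h$, Taylor's formula gives $|\nabla L(t_0+h)-H_0h|\le C\tau^4n$.
It follows that $t_0+h\in\mathcal T$ and
\[ \varphi(\nabla L(t_0+h))\ge e^{-C\tau n}\varphi(H_0h). \]
The trace norm of $H(t_0+h)-H_0$ is at most $C\sum_i|\ip{x_i}{h}||x_i|^2\le C\tau^2n^2$.
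The function $x\mapsto\log|x+\mathrm i\tau n|$ has Lipschitz constant at most $1/(\tau n)$.
By Lidskii's inequality, $J(t_0+h)\ge e^{-C\tau n}J(t_0)$.
Integrating over these $h$ proves the lemma.
\end{proof}

\begin{Lem}\label{lem:upper}
There is $\gamma_2>0$, independent of $\tau$, such that for small $\tau$,
\[ E[I]\le\exp(-\gamma_2n+C'\tau n+o(n)). \]
\end{Lem}

\begin{proof}
Fix $t$ with $|t|=\ell$.
In an orthonormal basis which begins with $t/\ell$, we have $X=[v/\ell,Y]$.
Here $v=Xt$ has law $N(0,\ell^2I_n)$, and $Y$ is standard Gaussian and independent of $(\eps,v)$.
Condition on $\eps$ and $r=\eps-v$.
If $t\in\mathcal T$, then $|\psi|\ge c'\sqrt n$, so
\begin{equation}\label{eq:approx}
\|X-N_\psi X\|=\frac{|\nabla L(t)|}{|\psi|}\le C'\tau^3\sqrt n,\qquad|\ip{v}{\psi}|\le C'\tau^3n .
\end{equation}
For small $\tau$, the matrix $N_\psi X$ is therefore $\eta$-degenerate at $r$.

Let $\widetilde Y\coloneqq N_\psi Y+\psi\zeta^{\top}/|\psi|$, where $\zeta$ is an independent standard Gaussian vector.
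Then $\widetilde Y$ is standard Gaussian and independent of $Y^{\top}\psi$, and $N_\psi\widetilde Y=N_\psi Y$.
The matrices $H(t)$ and $0\oplus\widetilde Y^{\top}D(r)\widetilde Y$ differ by a matrix of rank at most $4$, and $\|H(t)\|\le4n$ if $t\in\mathcal T$.
By interlacing,
\[ J(t)\le(1+16/\tau^2)^4\,\tau n\,|\det(\widetilde Y^{\top}D(r)\widetilde Y+\mathrm i\tau nI_{d-1})| . \]
For large $n$, $\varphi(\nabla L(t))$ is at most the density of $N(0,\tau^6nI_{d-1})$ at $Y^{\top}\psi$.
The mean of the latter is at most $(2\pi|\psi|^2)^{-(d-1)/2}$.
By the Cauchy--Schwarz inequality and Lemma \ref{lem:det},
\begin{equation}\label{eq:cond}
E\left[\mathbf 1_{\{t\in\mathcal T\}}\varphi(\nabla L(t))J(t)\mid\eps,r\right]\le e^{8\tau n+o(n)}\,\frac{d!\,s^{-d}B(r)}{(2\pi|\psi|^2)^{d/2}}\,\sqrt{\pi_\ell(\eps,r)} .
\end{equation}
The left side vanishes unless $|\overline T|\le c_0$ and the second bound in \eqref{eq:approx} holds.
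We restrict attention to such $(\eps,r)$.

Let $A_j\coloneqq1+\overline T_j$, so that $s^2|\psi|^2=\alpha nR^2A_1$ and $|v|^2=\beta nR^2A_2$.
We integrate \eqref{eq:cond} over $r$, and over $t$ in polar coordinates.
By Stirling's formula,
\[ |\mathbb S^{d-1}|\,d!\,s^{-d}(2\pi|\psi|^2)^{-d/2}=e^{o(n)}(eA_1R^2)^{-\alpha n/2}. \]
Maximizing over $\ell$, we obtain
\[ \ell^{d-1}(2\pi\ell^2)^{-n/2}e^{-|v|^2/(2\ell^2)}\le e^{o(n)}(2\pi)^{-n/2}(eA_2R^2)^{-\beta n/2}. \]
Under $E^*$, the conditional density of $r$ given $\eps$ is
\[ (2\pi R^2)^{-n/2}\exp\left(-\frac{|s\psi-v|^2}{2R^2}\right)\prod_i(1+s\psi'(r_i)), \]
and $|s\psi-v|^2/R^2\le n(\alpha A_1+\beta A_2+C'\tau)$ by \eqref{eq:approx}.
After division by this density, the integrand is at most $e^{C'\tau n+o(n)}\sqrt{\pi_\ell}$ times
\[ \exp\left(\frac{\alpha n}2(A_1-1-\log A_1)+\frac{\beta n}2(A_2-1-\log A_2)\right)\max_\lambda\prod_i\sqrt{1-\lambda b(r_i)} . \]
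Since $\alpha,\beta\le8/9$, \eqref{eq:c0} bounds the exponent by $\frac9{40}n|\overline T|^2$.
This equals $n(\ip{\xi}{\overline T}-\frac{10}9|\xi|^2)$ at $\xi=\frac9{20}\overline T$.
With $\Theta\coloneqq\{|\xi|\le c_0\}\times[0,4]$, we conclude that
\begin{equation}\label{eq:EI}
E[I]\le e^{C'\tau n+o(n)}\sup_\ell E^*\left[\sqrt{\pi_\ell}\,\max_{(\xi,\lambda)\in\Theta}\prod_iM_{\xi,\lambda}(\eps_i,r_i)\right].
\end{equation}

The variable $M_{\xi,\lambda}$ is continuous in $(\xi,\lambda)$ and equals $1$ at the origin.
It is dominated by $C'e^{c_0|T|}$, which is square integrable.
Choose a neighborhood $\Theta_0$ of the origin with $E[\sup_{\Theta_0}M^2]\le e^{\gamma_1/2}$.
By the Cauchy--Schwarz inequality and Lemma \ref{lem:planted}, $\Theta_0$ contributes at most $e^{-\gamma_1n/4}$ to the expectation in \eqref{eq:EI}.
By Lemma \ref{lem:key} and stability, $E[M_{\xi,\lambda}]<1$ at every point other than the origin.
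By compactness, $\Theta\setminus\Theta_0$ is covered by finitely many sets $\Theta_j$ with $E[\sup_{\Theta_j}M]<1$.
Each of them contributes at most $E[\sup_{\Theta_j}M]^n$.
None of these choices involves $\tau$.
\end{proof}

By Lemmas \ref{lem:lower} and \ref{lem:upper} and Markov's inequality,
\[ P\left(\mathcal A_n\cap\{\Delta_n<\tau^4\sqrt n\}\right)\le\exp(-\gamma_2n+C'\tau n+o(n)). \]
This tends to zero for small $\tau$, and Theorem \ref{thm:unique} is proved.

\begin{Rem}
The EM algorithm for this model \cite{LLT} replaces $t$ by the weighted least squares fit with weights $1/(1+r_i(t)^2)$.
This map is continuous, and it strictly decreases $L$ unless $t$ is a root.
Hence every limit point of the iterates is a root.
Under the assumptions of Theorem \ref{thm:unique}, with probability tending to one, the algorithm therefore converges to $\hat\theta_n$ from every starting point.
\end{Rem}

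\section{Proofs of Theorems \ref{thm:sharp} and \ref{thm:normal}}\label{sec:sharp}

For $\alpha>0.9$, Theorem \ref{thm:sharp} follows from Theorem \ref{thm:multi}, which is proved independently in Section \ref{sec:multi}.
So let $\alpha\le0.9$.
We show that a lower bound on $\Delta_n$ forces the Hessian to be uniformly positive near the root (Lemma \ref{lem:convex}).
This justifies removing one observation (Lemma \ref{lem:loo}).
Three exact identities at the root then become \eqref{eq:sys} and \eqref{eq:stab} in the limit (Proposition \ref{prop:limit}).

Fix $\delta_0>0$ and let $\mathcal G_n\coloneqq\mathcal A_n\cap\{\Delta_n\ge\delta_0\sqrt n\}$.
On $\mathcal G_n$, let $\hat t$ be the unique root, $\hat r\coloneqq r(\hat t)$ and $H\coloneqq H(\hat t)$.

\begin{Lem}\label{lem:convex}
There is $\delta\in(0,\sigma^2]$ such that, on $\mathcal G_n$,
\[ X^{\top}D(r)X\succeq\delta nI_d\qquad\text{whenever }|r-\hat r|\le\delta\sqrt n . \]
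\end{Lem}

\begin{proof}
Let $|r-\hat r|\le\delta\sqrt n$, $\psi=\psi(r)$ and $S=\{i:|r_i|>2\sqrt\sigma\}$.
By Lemmas \ref{lem:event} and \ref{lem:loc},
\[ |S|\le5\sigma n,\quad|\psi|\ge\sigma\sqrt n/4,\quad|\psi_S|\le C\sigma^{1/4}|\psi|,\quad|X^{\top}\psi|\le2\delta n . \]
Suppose that $z=Xu$ satisfies $z^{\top}D(r)z<\delta n$ for a unit vector $u$.
Outside $S$ we have $\psi'(r_i)\ge1-12\sigma$, and $|z_{S^c}|^2\ge0.08|z|^2$ by \eqref{eq:spread}.
Since $|z|^2\ge n/900$, it follows that $z_S^{\top}D(r)z_S\le-0.06|z|^2$.
Let
\[ X'\coloneqq N_\psi(X+\sqrt\delta\,z_Su^{\top}),\qquad\eps'\coloneqq r+X'\hat t . \]
These data are within distance $C\sqrt{\delta n}$ of $(X,\eps)$, and $\hat t$ is a root for them with residual vector $r$.
The vector $X'u$ is within $C(\delta/\sigma+\sqrt\delta\,\sigma^{1/4})|z|$ of $z+\sqrt\delta\,z_S$.
Therefore
\[ (X'u)^{\top}D(r)X'u\le\left(-0.12\sqrt\delta+C\delta/\sigma+C\sqrt\delta\,\sigma^{1/4}\right)|z|^2<0 \]
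for small $\delta$.
So $\hat t$ is not a minimizer for $(X',\eps')$, and there is another root.
This is impossible if $C\sqrt\delta<\delta_0$.
\end{proof}

On $\mathcal G_n$, let $\omega_n\coloneqq(|\hat t|,\ \tr H^{-1},\ n\tr H^{-2})$.

\begin{Lem}[removing one observation]\label{lem:loo}
There are a compact set $\Omega\subset[0,\infty)\times(0,8)\times(0,\infty)$, an $\Omega$-valued variable $\omega_n^0=(R,s,k)$ and a unit vector $e\in\R^d$, the last two depending only on observations $2,\dots,n$, with the following property.
Let $Z\coloneqq-\ip{x_1}{e}$, $r\coloneqq p_s(\eps_1+RZ)$ and $a\coloneqq1/(1+s\psi'(r))$.
Then
\[ \omega_n-\omega_n^0,\qquad\hat r_1-r,\qquad x_1^{\top}H^{-1}x_1-sa,\qquad n\,x_1^{\top}H^{-2}x_1-ka^2, \]
multiplied by the indicator of $\mathcal G_n$, tend to zero in probability.
\end{Lem}

\begin{proof}
All statements are made on $\mathcal G_n$, outside events of probability $o(1)$.
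We have $H(t)\succeq\delta nI_d$ for $|t-\hat t|\le\delta/2$.
Hence $L\ge L(\hat t)+\delta^3n/8$ on the boundary of this ball.
The same bound holds outside the ball, because $L$ has no other local minimum.

Let $L_1$ be $L$ without its first term, and let $t_1$ be a measurable minimizer of $L_1$ on $\{|t|\le1\}$.
Then
\[ L(t_1)\le L(\hat t)+\rho(r_1(t_1))=L(\hat t)+O_P(\sqrt n). \]
So $|t_1-\hat t|=O_P(n^{-1/4})$ and $\nabla L_1(t_1)=0$.
Write $t_1=|t_1|e$ with $|e|=1$.
Then $r_1(t_1)=\eps_1+|t_1|Z$, and $\hat r_1=O_P(n^{1/4})$.

Let $H_1\coloneqq\nabla^2L_1(t_1)\preceq4nI_d$.
Apply Lemma \ref{lem:convex} to $r(t_1)$ with its first coordinate replaced by $\sqrt3$.
This gives $H_1-\frac18x_1x_1^{\top}\succeq\delta nI_d$.
Consequently,
\[ H_1\succeq\delta nI_d,\qquad s_1\coloneqq x_1^{\top}H_1^{-1}x_1\le8-2\delta . \]
The vector $x_1$ is independent of $H_1$ and of the other rows.
Therefore
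\begin{gather*}
s_1=\tr H_1^{-1}+o_P(1),\qquad n\,x_1^{\top}H_1^{-2}x_1=n\tr H_1^{-2}+o_P(1),\\
\max_{j\ge2}|x_j^{\top}H_1^{-1}x_1|=O_P\left(\sqrt{\log n/n}\right).
\end{gather*}

Let $\tilde r\coloneqq p_{s_1}(r_1(t_1))$ and $\tilde t\coloneqq t_1+\psi(\tilde r)H_1^{-1}x_1$.
Then $r_1(\tilde t)=\tilde r$, and
\[ \nabla L(\tilde t)=\nabla L_1(\tilde t)-H_1(\tilde t-t_1). \]
By Taylor's formula this vector has norm $O_P(\log n)$.
Strong convexity gives $|\tilde t-\hat t|=O_P(\log n/n)$.
Hence $\hat r_1=\tilde r+o_P(1)$ and $\max_{j\ge2}|\hat r_j-r_j(t_1)|=o_P(1)$, and so
\[ \|H-H_1-\psi'(\tilde r)x_1x_1^{\top}\|=o_P(n). \]
It follows that $\omega_n=(|t_1|,\tr H_1^{-1},n\tr H_1^{-2})+o_P(1)$.
By the Sherman--Morrison formula,
\[ H^{-1}x_1=\frac{H_1^{-1}x_1}{1+s_1\psi'(\tilde r)}+o_P(n^{-1/2}). \]
It remains to take $\Omega=[0,1]\times[\alpha/5,8-\delta]\times[\alpha/20,\delta^{-2}]$, and to let $\omega_n^0$ be the triple $(|t_1|,\tr H_1^{-1},n\tr H_1^{-2})$ when it is defined and lies in $\Omega$, and a fixed point of $\Omega$ otherwise.
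\end{proof}

Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $0$ on $[0,\delta_0]$ and to $1$ on $[2\delta_0,\infty)$.
Let $\chi_n\coloneqq\chi(\Delta_n/\sqrt n)$, and define a measure on $\Omega$ by $\mu_n(\cdot)\coloneqq E[\chi_n\mathbf 1_{\{\omega_n^0\in\cdot\}}]$.

\begin{Prop}\label{prop:limit}
Let $\mu$ be a subsequential weak limit of $(\mu_n)$.
For $\mu$-almost every $(R,s,k)$, the pair $(R,s)$ is a stable solution of \eqref{eq:sys}.
\end{Prop}

\begin{proof}
On $\mathcal G_n$, let
\[ F_i\coloneqq\left(\psi'(\hat r_i)\,x_i^{\top}H^{-1}x_i-\frac dn,\ \ \psi(\hat r_i)(\eps_i-\hat r_i),\ \ n\psi'(\hat r_i)\,x_i^{\top}H^{-2}x_i-\tr H^{-1}\right). \]
By the definition of $H$ and the likelihood equation, $\sum_iF_i=0$.
The first and third coordinates are bounded, and the squares of the second coordinates sum to at most $|X\hat t|^2\le4n$.
By exchangeability, $F_1\mathbf 1_{\mathcal G_n}$ is bounded in $L^2$, and
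\begin{equation}\label{eq:exch}
E[\chi_n\mathbf 1_{\mathcal G_n}\phi(\omega_n)F_1]=0
\end{equation}
for every bounded Lipschitz function $\phi$.

Replace $\eps_1$ by $0$ and $x_1$ by $x_1+Ze$.
This moves the data by $O_P(1)$, so it changes $\chi_n$ by $o_P(1)$.
The new value of $\chi_n$, together with $\omega_n^0$, is independent of $(\eps_1,Z)$.
By Lemma \ref{lem:loo} we can therefore pass to the limit in \eqref{eq:exch}.
In the notation \eqref{eq:scalar}, for $\mu$-almost every $(R,s,k)$,
\[ E[1-a]=\alpha,\qquad E[v\psi(r)]=0,\qquad kE[\psi'(r)a^2]=s . \]
The first two identities are equivalent to \eqref{eq:sys}, and they force $R>0$.
The third says that $E[a(1-a)]=s^2/k>0$.
\end{proof}

Suppose that $\Delta_n/\sqrt n$ does not tend to zero in probability.
Then, for some $\delta_0$, there is a non-zero limit $\mu$.
So a stable solution exists, and $\alpha<\alpha_m$.
This proves Theorem \ref{thm:sharp}.

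Now let $\alpha<\alpha_m$.
By Theorem \ref{thm:unique}, $\chi_n\to1$ in probability if $\delta_0$ is small.
Proposition \ref{prop:limit} and the uniqueness in Theorem \ref{thm:ratio} give $|\hat t|\to R$ in probability.
The event $\mathcal G_n$ is invariant under rotations of $\R^d$, so given $\mathcal G_n$, the direction $\hat t/|\hat t|$ is uniform on the sphere.
Theorem \ref{thm:normal} follows.

\section{Proof of Theorem \ref{thm:multi}}\label{sec:multi}

We minimize $L$ with one fitted value held fixed.
When the leverage of that observation exceeds $8/9$, the resulting profile has curvature less than $1/8$, and a bounded change of one response creates two local minima (Lemma \ref{lem:profile}).
Lemma \ref{lem:moderate} shows that this applies to a positive fraction of the observations.
Here $m>1/2$ is arbitrary, $\hat t$ is a global minimizer of $L$, and $\hat r=r(\hat t)$.

\begin{Lem}\label{lem:moderate}
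There is $A>1$ such that, with probability tending to one, at least $\beta n/4$ indices satisfy
\begin{equation}\label{eq:moderate}
1/A\le|\hat r_i|\le A,\qquad|\eps_i|\le A .
\end{equation}
\end{Lem}

\begin{proof}
With probability tending to one, $L(\hat t)\le L(0)\le C'n$, and $|\eps_S|\ge c'\sqrt n$ whenever $|S|\ge n/2$.
For large $A$, we may also assume that at most $\beta n/4$ indices satisfy $\max\{|\hat r_i|,|\eps_i|\}>A$.
If the assertion fails, there is a set $S$ with $|S|\ge n-\beta n/2$ and $|\hat r_S|\le\sqrt n/A$.
The distance from $\eps_S/|\eps_S|$ to the column space of the submatrix $X_S$ is then at most $C'/A$.
For fixed $S$, the square of this distance has the beta distribution with parameters $(|S|-d)/2$ and $d/2$.
So this event has probability at most $C^n(C'/A)^{\beta n/3}$.
For large $A$, the sum over $S$ tends to zero.
\end{proof}

Fix $s_0\in(8,\alpha/\beta)$.
By concentration on the sphere, $\max_i|\Pi_{ii}-\alpha|\to0$ in probability.
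Let $X_{(i)}$ be $X$ without its $i$th row.
With probability tending to one, for every $i$,
\begin{equation}\label{eq:lev}
x_i^{\top}(X_{(i)}^{\top}X_{(i)})^{-1}x_i=\frac{\Pi_{ii}}{1-\Pi_{ii}}\ge s_0 .
\end{equation}

\begin{Lem}\label{lem:profile}
There is $K$, depending only on $A$ and $s_0$, with the following property.
If $i$ satisfies \eqref{eq:moderate} and \eqref{eq:lev}, then $[-K,K]$ contains an interval of length $1/K$ such that $L$ has two local minima when $\eps_i$ is replaced by any point of this interval.
\end{Lem}

\begin{proof}
By symmetry, assume that $\hat r_i>0$.
Let
\[ U(u)\coloneqq\min\Bigl\{\sum_{j\ne i}\rho(r_j(t)):\ip{x_i}{t}=u\Bigr\},\qquad g_y(u)\coloneqq U(u)+\rho(y-u). \]
By \eqref{eq:lev}, there is $w$ with $\ip{x_i}{w}=1$ and $|X_{(i)}w|^2\le1/s_0$.
Write $t=uw+t'$ with $t'\perp x_i$.
Since $\psi'\le1$, the function $U(u)-u^2/(2s_0)$ is a minimum of concave functions, and hence is concave.
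So the right derivative of $U$ satisfies
\begin{equation}\label{eq:semi}
U'(u')-U'(u)\le(u'-u)/s_0,\qquad u<u' .
\end{equation}
In particular, $U'$ takes every intermediate value when it increases.
A local minimizer of $g_y$ gives one of $L$ with $\eps_i=y$.
As $g_y$ is coercive, it suffices to find $u<u'$ with $g_y'(u)>0>g_y'(u')$.

Let $p\coloneqq\min\{\psi(A),1/4\}<\psi(\sqrt3)$, and choose $B>2/p$ with $\rho(A+B)<pB$.
The point $u_0=\ip{x_i}{\hat t}$ minimizes $g_{\eps_i}$, and $|u_0|\le2A$.
Hence $U'(u_0)\ge\psi(\hat r_i)\ge p$ and $U(u_0)-U(u_0-B)\le\rho(A+B)<pB$.
So $U'(u_1)=p$ for some $u_1\in[u_0-B,u_0]$.

Suppose that $U'<\psi(\sqrt3)$ on $[u_1,u_1+B]$.
For every $y\in[u_1+B/2,u_1+B]$, we then have $g_y'(u_1)\ge p-2/B>0$ and $g_y'(y-1)<\psi(\sqrt3)-1/2<0$.

Otherwise $U'(u_2)=\psi(\sqrt3)$ for some $u_2\in[u_1,u_1+B]$.
For $y=u_2+\sqrt3$ and $h>0$, \eqref{eq:semi} and $\psi'(\sqrt3)=-1/8$ give
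\[ \min\{g_y'(u_2-h),\,-g_y'(u_2+h)\}\ge(1/8-1/s_0)h-Ch^2 . \]
Fix $h$, depending on $s_0$, so that the right side is positive.
Since $\psi$ is Lipschitz, the two signs persist for $y$ in an interval whose length depends only on $s_0$.
\end{proof}

The two lemmas show that $P(\Delta_n\le A+K)\to1$.
Let $\mathcal E_i$ be the event that an interval as in Lemma \ref{lem:profile} exists for the index $i$.
By exchangeability and Lemma \ref{lem:moderate}, $P(\mathcal E_1)\ge\beta/4-o(1)$.
This event does not depend on $\eps_1$.
Hence the likelihood has two local maxima with probability at least $(\beta/4-o(1))f(K)/K$.
This proves Theorem \ref{thm:multi}.

\begin{thebibliography}{99}

\bibitem{AT} J. R. L. de Almeida and D. J. Thouless, Stability of the Sherrington--Kirkpatrick solution of a spin glass model, \emph{J. Phys. A} \textbf{11} (1978), 983--990.

\bibitem{AMS} K. Asgari, A. Montanari and B. Saeed, Local minima of the empirical risk in high dimension: general theorems and convex examples, arXiv:2502.01953.

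\bibitem{BBM} G. Ben Arous, P. Bourgade and B. McKenna, Landscape complexity beyond invariance and the elastic manifold, \emph{Comm. Pure Appl. Math.} \textbf{77} (2024), 1302--1352.

\bibitem{DM} D. Donoho and A. Montanari, High dimensional robust M-estimation: asymptotic variance via approximate message passing, \emph{Probab. Theory Related Fields} \textbf{166} (2016), 935--969.

\bibitem{EK} N. El Karoui, On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators, \emph{Probab. Theory Related Fields} \textbf{170} (2018), 95--175.

\bibitem{EBBLY} N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu, On robust regression with high-dimensional predictors, \emph{Proc. Natl. Acad. Sci. USA} \textbf{110} (2013), 14557--14562.

\bibitem{Fyodorov} Y. V. Fyodorov, Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices, \emph{Phys. Rev. Lett.} \textbf{92} (2004), 240601.

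\bibitem{Gordon} Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\R^n$, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. \textbf{1317}, Springer, 1988, 84--106.

\bibitem{HS} B. Huang and M. Sellke, Strong topological trivialization of multi-species spherical spin glasses, arXiv:2308.09677.

\bibitem{LLT} K. L. Lange, R. J. A. Little and J. M. G. Taylor, Robust statistical modeling using the $t$ distribution, \emph{J. Amer. Statist. Assoc.} \textbf{84} (1989), 881--896.

\bibitem{LAP} S. X. Liu, T. Adhikari and P. Pandit, Precise asymptotics of non-convex M-estimators, arXiv:2611.30798.

\bibitem{MBB} A. Maillard, G. Ben Arous and G. Biroli, Landscape complexity for the empirical risk of generalized linear models, \emph{Proc. Mach. Learn. Res.} \textbf{107} (2020), 287--327.

\bibitem{MBoB} A. Maillard, T. Bonnaire and G. Biroli, Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval, arXiv:2602.17779.

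\bibitem{MBM} S. Mei, Y. Bai and A. Montanari, The landscape of empirical risk for nonconvex losses, \emph{Ann. Statist.} \textbf{46} (2018), 2747--2774.

\bibitem{MS} A. Montanari and B. Saeed, Topological trivialization in non-convex empirical risk minimization, arXiv:2602.14969.

\bibitem{Okamura} K. Okamura, Asymptotics of the maximum likelihood estimator of the location parameter of Pearson Type VII distribution, arXiv:2511.03535.

\bibitem{Reeds} J. A. Reeds, Asymptotic number of roots of Cauchy location likelihood equations, \emph{Ann. Statist.} \textbf{13} (1985), 775--784.

\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, \emph{Proc. Mach. Learn. Res.} \textbf{40} (2015), 1683--1709.

\bibitem{VDGK} M. Vilucchio, Y. Dandi, C. Gerbelot and F. Krzakala, Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula, arXiv:2502.20003.

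\end{thebibliography}

\end{document}
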